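# A Complete Infinitary Logic for the Runs of Non-Deterministic Parallel Abstract State Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the one-step logic of Ferrarotti, Schewe, Tec and Wang for non-deterministic parallel Abstract State Machines (ASMs) by least fixed points, so that it expresses recursion, termination and the CTL\* properties of runs. We give an infinitary proof system that is sound and strongly complete for the intended semantics, in which states are metafinite and update sets are finite. One ω-rule, saying only that relation variables denote finite sets, suffices for the whole one-step logic. It also suffices for deriving linear-time properties of all runs from one-step premises, even under unbounded choice. Exact complexity bounds show that infinitary rules cannot be avoided. Finally, we drop the finiteness conditions and consider countable one-sorted states. There the guarded single-step logic of a rule, with auxiliary sorts and static symbols, is effectively axiomatisable exactly when the rule is equivalent to one that makes all its choices first.

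## 1 Introduction

Abstract State Machines describe algorithms as transformations of first-order structures [3]. Much of their convenience comes from two constructs. The **forall** rule performs unboundedly many actions at once, and the **choose** rule leaves a decision open. A logic for verifying such machines has to handle both, and it should speak about entire runs as well as single steps.

Stärk and Nanchen [21] gave a complete logic for single steps of deterministic, non-recursive ASMs. Ferrarotti, Schewe, Tec and Wang [5] included bounded and unbounded choice by quantifying over finite update sets in states with a finite primary part. Their main theorem asserts strong completeness for this semantics: $\Phi\models\varphi$ implies $\Phi\vdash\varphi$. They leave a logic of runs as future work and regard a complete one as out of reach. The journal version [7] adds a multi-step extension for concurrent ASMs. The related logics of [6, 20] use Henkin semantics. Ferrarotti and Schewe [4] express liveness conditions in a modal extension and obtain completeness for a fragment of it.

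For the intended semantics, there is a gap already at the level of single steps. The sentences "the primary part has at least $n$ elements" are jointly unsatisfiable, although any finitely many of them are satisfiable. So no sound system with finite derivations is strongly complete. Thus Theorem 3 of [5] cannot hold if its system is sound and its rules are read as ordinary finitary rules. The step that fails is Theorem 2 of that paper, the completeness of the underlying logic of finite sets.

In this work we prove strong completeness for the intended semantics, and we do so for a much larger logic $\mathcal L_\mu$. It extends the one-step logic $\mathcal L$ by arbitrary nested least fixed points. We also determine how much infinitary reasoning each kind of statement needs.

| Statements | Complete proof method | Validity problem |
|---|---|---|
| guarded one-step sentences | one finite derivation for each size of the primary part | $\Pi^0_2$-complete |
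| conclusions in $\mathcal L^+$, premises in $\mathcal L^-$ | finitary axioms and one ω-rule, **Fin** | $\Pi^1_1$-complete |
| all of $\mathcal L_\mu$ | in addition, a rule over countable ordinals | $\Pi^1_2$-complete |

Guarded sentences cover invariants, consistency and equivalence of rules. The fragments $\mathcal L^+$ and $\mathcal L^-$ both contain $\mathcal L$, reachability and recursive rules. The fragment $\mathcal L^+$ also contains termination and every statement "all infinite runs satisfy $\theta$", where $\theta$ is an LTL formula over one-step formulae. Hence the ω-rule used for single steps already yields completeness for total correctness and for liveness under fairness.

One might try to keep finite derivations by allowing arbitrary states, as in [21]. For countable states we determine exactly the rules for which this succeeds (Theorem 4).

Our methods have classical sources. Completeness by ω-rules goes back to Henkin and Orey [17]. It was applied to weak second-order logic in [16] and to program iteration in dynamic logic [10]. The finitary fixed-point axioms are those of Park and Kozen [13], and Henkin completeness for the first-order μ-calculus is proved in [11]. The need for ordinals under unbounded choice is studied in [1]. Theorem 4 uses arguments of Lindström [15], Kueker [14] and Reyes [18].

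Sections 2 and 3 fix the machine model, Section 4 defines the logic, and Section 5 gives the proof system. Section 6 contains the main result. Section 7 proves the lower bounds, Section 8 treats states without finiteness conditions, and Section 9 concludes.

## 2 Preliminaries

A signature is a countable set of function symbols over two sorts, *primary* and *secondary*, with a finite non-empty subset $\mathcal F_{dyn}$ of *dynamic* symbols. The other symbols are *static*. A structure has non-empty domains $B_1$ and $B_2$. A *state* is a metafinite structure [9], that is, one in which $B_1$ is finite. Functions from the primary to the secondary part are *bridge functions*.

An *update set* is a family $\Delta=(\Delta_f)_{f\in\mathcal F_{dyn}}$, where $\Delta_f$ is a set of pairs $(\bar a,b)$ of arguments and a value for $f$. It is *consistent* if every $\Delta_f$ is a partial function. In that case $S+\Delta$ is obtained from $S$ by overwriting each $f$ with $\Delta_f$.

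The update set $\Delta\oslash\Delta'$ consists of $\Delta'$ and those updates of $\Delta$ whose location $(f,\bar a)$ is not updated by $\Delta'$. If $\Delta$ and $\Delta'$ are consistent, so is $\Delta\oslash\Delta'$, and
$$(S+\Delta)+\Delta'=S+(\Delta\oslash\Delta').$$

The *cluster* $C(S)$ is the set of all $S+\Delta$ with $\Delta$ finite and consistent. A finite update can be undone, so all members of $C(S)$ have the same cluster.

## 3 Non-Deterministic Parallel ASMs

We use the rules of [5]. Guards $\varphi$ are first-order. In a state $S$ and under an assignment $\zeta$, a rule $r$ yields a set $\Delta(r,S,\zeta)$ of update sets.

1. $f(\bar t):=s$ yields only the singleton that assigns the value of $s$ to $f$ at the value of $\bar t$.
2. **if** $\varphi$ **then** $r$ yields the update sets of $r$ if $\varphi$ holds, and only $\emptyset$ otherwise.
3. **forall** $x$ **with** $\varphi$ **do** $r$, where $x$ is primary, yields all unions $\bigcup_a\Delta_a$. Here $a$ ranges over the elements satisfying $\varphi$, and $\Delta_a\in\Delta(r,S,\zeta[x\mapsto a])$.
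4. **par** $r_1\,r_2$ yields all $\Delta_1\cup\Delta_2$ with $\Delta_i\in\Delta(r_i,S,\zeta)$.
5. **choose** $x$ **with** $\varphi$ **do** $r$ yields the members of $\Delta(r,S,\zeta[x\mapsto a])$ for all $a$ satisfying $\varphi$. The choice is *bounded* if $x$ is primary and *unbounded* otherwise.
6. **seq** $r_1\,r_2$ yields the inconsistent update sets of $r_1$. It also yields all $\Delta_1\oslash\Delta_2$ with $\Delta_1\in\Delta(r_1,S,\zeta)$ consistent and $\Delta_2\in\Delta(r_2,S+\Delta_1,\zeta)$.

By induction, every update set yielded by a rule is finite. A rule without unbounded choice yields only finitely many update sets.

A *run* of a closed rule $r$ is a finite or infinite sequence of states in which $S_{i+1}=S_i+\Delta_i$ for some consistent $\Delta_i\in\Delta(r,S_i)$.

## 4 A Logic for Runs of Non-Deterministic Parallel ASMs

### 4.1 Syntax and Semantics

There are individual variables $x,y,z$ of both sorts. For each non-empty tuple of sorts there are relation variables $U,V$, which range over the *finite* relations of that type. Both kinds are called *object variables* and are written $u,v,w$. An *update variable* is a tuple $X=(X_f)_{f\in\mathcal F_{dyn}}$ of relation variables of the appropriate types. Finally there are predicate variables $P,Q$, whose arguments are object variables.

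The formulae and predicates of $\mathcal L_\mu$ are given by
$$\begin{aligned}
\varphi&::= x=y\mid f(\bar x)=y\mid U(\bar x)\mid \pi(\bar w)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall v\,\varphi\mid[X]\varphi,\\
\pi&::=P\mid\mu P\bar v.\varphi .
\end{aligned}$$
In $\mu P\bar v.\varphi$, the variable $P$ occurs only positively, that is, under an even number of negations. The variables $\bar v$ are distinct and include all free object variables of $\varphi$. Nested terms and the other connectives are the usual abbreviations. We identify formulae that differ only in the names of bound variables.

A formula or predicate is *closed* if it has no free predicate variables. A *sentence* has no free variables at all. The *one-step logic* $\mathcal L$ consists of the formulae without predicates.

Fix a cluster $C$, and let $\mathrm{Val}(\bar v)$ be the set of possible values of $\bar v$. A predicate with parameters $\bar v$ denotes a subset of $C\times\mathrm{Val}(\bar v)$. Given an interpretation $\eta$ of the predicate variables, $\|\varphi\|_\eta$ is the set of pairs $(S,\zeta)$ with $S\in C$ that satisfy $\varphi$. If the free object variables of $\varphi$ are among $\bar v$, we regard it as a subset of $C\times\mathrm{Val}(\bar v)$. The first-order clauses are standard, and the others are as follows.

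- $(S,\zeta)$ satisfies $[X]\varphi$ iff $\zeta(X)$ is inconsistent or $(S+\zeta(X),\zeta)$ satisfies $\varphi$.
- $(S,\zeta)$ satisfies $\pi(\bar w)$ iff $(S,\zeta(\bar w))$ belongs to the set denoted by $\pi$.
- $\mu P\bar v.\psi$ denotes the least fixed point $\mathrm{lfp}\,F$ of the monotone operator $F(A)=\|\psi\|_{\eta[P\mapsto A]}$.

The stages of $F$ are $F^\gamma=\bigcup_{\beta<\gamma}F(F^\beta)$. For sentences, $\Phi\models\varphi$ means that every state satisfying $\Phi$ satisfies $\varphi$. As in [5], premises and conclusions with free object variables are read as their universal closures.

### 4.2 Update Sets

We use evident first-order abbreviations such as $U=V$, $U=\emptyset$, $|U|\le n$, $X=Y\cup Z$ and $Z=X\oslash Y$. The formula $\mathrm{con}(X)$ says that $X$ is consistent. Further,
$$\begin{aligned}
\mathrm{new}_f(X,\bar x,y)&:\equiv X_f(\bar x,y)\vee\big(\neg\exists z\,X_f(\bar x,z)\wedge f(\bar x)=y\big),\\
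X\approx Y&:\equiv\textstyle\bigwedge_{f\in\mathcal F_{dyn}}\forall\bar xy\,\big(\mathrm{new}_f(X,\bar x,y)\leftrightarrow\mathrm{new}_f(Y,\bar x,y)\big),\\
\Box\varphi&:\equiv\forall X\,[X]\varphi\qquad(X\text{ fresh}).
\end{aligned}$$
For static $f$, $\mathrm{new}_f(X,\bar x,y)$ is just $f(\bar x)=y$. For consistent $X$ and $Y$, the formula $X\approx Y$ says that they lead to the same state. The formula $\Box\varphi$ says that $\varphi$ holds throughout the cluster.

We turn the update axioms of [5] into a definition of an $\mathcal L$-formula $\mathrm{upd}(\cdot,X)$. For the six kinds of rules in Section 3 it is, respectively:

1. $X_f=\{(\bar t,s)\}\wedge\bigwedge_{g\ne f}X_g=\emptyset$;
2. $(\varphi\wedge\mathrm{upd}(r,X))\vee(\neg\varphi\wedge X=\emptyset)$;
3. $\exists\mathcal X\big(X=\bigcup_x\mathcal X_x\wedge\forall x\,((\varphi\wedge\exists Y(\mathrm{upd}(r,Y)\wedge Y=\mathcal X_x))\vee(\neg\varphi\wedge\mathcal X_x=\emptyset))\big)$;
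4. $\exists YZ\,(\mathrm{upd}(r_1,Y)\wedge\mathrm{upd}(r_2,Z)\wedge X=Y\cup Z)$;
5. $\exists x\,(\varphi\wedge\mathrm{upd}(r,X))$;
6. $(\mathrm{upd}(r_1,X)\wedge\neg\mathrm{con}(X))\vee\exists YZ\,(\mathrm{upd}(r_1,Y)\wedge\mathrm{con}(Y)\wedge[Y]\mathrm{upd}(r_2,Z)\wedge X=Y\oslash Z)$.

In clause 3 the relations in $\mathcal X$ have an extra primary column, and $\mathcal X_x$ is their section at $x$.

**Lemma 1.** *In a state $S$, $\mathrm{upd}(r,X)$ holds under $\zeta$ iff $\zeta(X)\in\Delta(r,S,\zeta)$. This remains true if the range of the relation variables is enlarged by infinite relations.*

*Proof.* Use induction on $r$. Each clause restates the corresponding item of Section 3. From left to right, nothing about the range of the relation variables is used. From right to left, the required witnesses are update sets of subrules or, in clause 3, a tagged union of at most $|B_1|$ of them. These are finite. ∎

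A variable of a predicate sort of [5] amounts to a finite tuple of relation variables, one for each dynamic symbol and each choice of sorts. So $\mathcal L$ contains the logic of [5], up to notation. We put
$$[r]\varphi:\equiv\forall X(\mathrm{upd}(r,X)\to[X]\varphi),\qquad\langle r\rangle\varphi:\equiv\exists X(\mathrm{upd}(r,X)\wedge\mathrm{con}(X)\wedge[X]\varphi).$$

### 4.3 Fragments

**Definition 1.** A formula is *guarded* if it is built from equations, atoms $X_f(\bar x,y)$ and formulae $\mathrm{upd}(r,X)$ by Boolean connectives, individual quantifiers, operators $[X]$, and quantifiers $\forall X(\mathrm{upd}(r,X)\to\cdot)$.

Invariants and weak and strong consistency are expressed by guarded sentences. So is equivalence of rules, written as two inclusions.

**Definition 2.** The predicate $\mu P\bar v.\psi$ is *continuous* if $\psi$ is built from atoms $P(\bar w)$ and arbitrary $P$-free formulae by

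- $\wedge$, $\vee$, $[X]$, and $\exists v$ for any object variable $v$;
- $\forall x$ for primary $x$;
- $\forall X(\mathrm{upd}(r,X)\to\cdot)$ for rules $r$ without unbounded choice.

A formula belongs to $\mathcal L^+$ if all its non-continuous $\mu$-predicates occur positively, and to $\mathcal L^-$ if they all occur negatively. Negations inside enclosing predicates are counted.

*Example 1.* For a sentence $\varphi$ and a closed rule $r$, the continuous predicate $\mu P.(\varphi\vee\langle r\rangle P)$ says that some run reaches $\varphi$. The sentence $\mathrm{term}(r):\equiv\mu P.[r]P$ says that there is no infinite run. It always belongs to $\mathcal L^+$, and it belongs to $\mathcal L^-$ if all choices in $r$ are bounded.

*Example 2.* Consider finitely many recursive declarations $N_i(\bar x_i)=r_i$ with call by value, whose update sets are the least solution of the clauses of Section 3. In Section 4.2, the formula for a subrule occurs only under $\wedge$, $\vee$, $\exists$, primary $\forall$ and $[Y]$. Using an atom $P(i,\bar x,X)$ for each call therefore defines the update sets by a continuous predicate. Here and below, a parameter with finitely many values, such as $i$, is coded by which members of a tuple of relation variables are empty.

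**Lemma 2.** *Let $r$ be a closed rule and $\theta$ an LTL formula whose atoms are closed $\mathcal L_\mu$-formulae. There is a formula $\mathsf A_r\theta$ saying that every infinite run of $r$ from the current state satisfies $\theta$. It belongs to $\mathcal L^+$ if all $\mu$-predicates in the atoms are continuous.*

*Proof.* Take a Büchi automaton that accepts exactly the sequences violating $\theta$ [22]. Let $\mathrm{init}(q)$ and $\mathrm{acc}(q)$ describe its initial and accepting states. Let $\mathrm{tr}(q,p)$ say that it can move from $q$ to $p$ on reading the current truth values of the atoms. Free variables of the atoms are passed along as further parameters, which we suppress. Put
$$\begin{aligned}
\mathrm{Reach}:\equiv{}&\mu P\,qq'X.\ \exists Yp\,\big(\mathrm{upd}(r,Y)\wedge\mathrm{con}(Y)\wedge\mathrm{tr}(q,p)\\
&\quad\wedge((p=q'\wedge X=Y)\vee\exists Z([Y]P(p,q',Z)\wedge X=Y\oslash Z))\big),\\
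\mathrm{Rej}:\equiv{}&\mu Q\,q.\ \forall q'X\,\big(\mathrm{Reach}(q,q',X)\wedge\mathrm{acc}(q')\to[X]Q(q')\big).
\end{aligned}$$
The predicate $\mathrm{Reach}$ is continuous. It says that some run of positive finite length, with accumulated update set $X$, takes the automaton from $q$ to $q'$. Hence $\mathrm{Rej}(q)$ says that there is no infinite succession of such segments ending in accepting states. Take $\mathsf A_r\theta:\equiv\forall q(\mathrm{init}(q)\to\mathrm{Rej}(q))$. ∎

Nesting this construction embeds CTL\*, with quantifiers applied to state formulae, in $\mathcal L_\mu$.

## 5 A Proof System

### 5.1 Axioms and Inference Rules

All formulae in derivations are closed. The finitary system $\mathfrak R_0$ has modus ponens, generalisation and the following axioms.

*Classical axioms.* These are the propositional tautologies and

- $\forall v\varphi\to\varphi[w/v]$;
- $\forall v(\varphi\to\psi)\to(\varphi\to\forall v\psi)$, for $v$ not free in $\varphi$;
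- $v=v$ and $v=w\to(\varphi[v/u]\to\varphi[w/u])$, for object variables of every type;
- $\exists y\forall z\,(f(\bar x)=z\leftrightarrow z=y)$.

*Relation axioms.*

- **S1** $\exists U(U=\emptyset)$ and $\exists V(V=U\cup\{\bar x\})$.
- **S2** $\exists U\forall x\,U(x)$, for primary $x$.
- **S3** $\exists Z(Z=X\oslash Y)$.

*Modal axioms.* M3 and M4 carry the hypothesis $\mathrm{con}(X)$. M5 and M6 carry the hypothesis $\mathrm{con}(X)\wedge\mathrm{con}(Y)$.

- **M1** $\neg\mathrm{con}(Y)\to[X][Y]\varphi$.
- **M2** $X=\emptyset\to([X]\varphi\leftrightarrow\varphi)$.
- **M3** $[X]f(\bar x)=y\leftrightarrow\mathrm{new}_f(X,\bar x,y)$, and $[X]\theta\leftrightarrow\theta$ for $\theta$ of the form $x=y$ or $U(\bar x)$.
- **M4** $[X]\neg\varphi\leftrightarrow\neg[X]\varphi$, $\ [X](\varphi\wedge\psi)\leftrightarrow[X]\varphi\wedge[X]\psi$, and $[X]\forall v\varphi\leftrightarrow\forall v[X]\varphi$ for $v$ not in $X$.
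- **M5** $Z=X\oslash Y\to([X][Y]\varphi\leftrightarrow[Z]\varphi)$.
- **M6** $X\approx Y\to([X]\varphi\leftrightarrow[Y]\varphi)$.

*Fixed-point axioms.* Let $\pi=\mu P\bar v.\psi$ be closed, and let the free variables of $\chi$ be among $\bar v$. The formula $\psi[\chi/P]$ results from replacing each $P(\bar w)$ by $\chi[\bar w/\bar v]$.

- **F1** $\Box\forall\bar v(\psi[\pi/P]\to\pi(\bar v))$.
- **F2** $\Box\forall\bar v(\psi[\chi/P]\to\chi)\to\Box\forall\bar v(\pi(\bar v)\to\chi)$.

There is no necessitation rule, since a premise need not remain true after an update.

The system $\mathfrak R_1$ adds one rule.

- **Fin** From $|U|\le n\to\chi$ for all $n\in\mathbb N$, infer $\chi$.

The system $\mathfrak R_2$ extends $\mathfrak R_1$. Inside derivations it allows *approximants* $\mu^\gamma P\bar v.\psi$, whose index $\gamma$ is a countable ordinal and which denote the stage $F^\gamma$. All schemes are extended to this language. We use $\mu^{\omega_1}$ as another notation for $\mu$. For closed $\pi=\mu^\gamma P\bar v.\psi$ and $\beta<\gamma\le\omega_1$, let $\pi_\beta(\bar v)$ be the formula $\psi[\mu^\beta P\bar v.\psi/P]$. We add:

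- **F3** $\Box\forall\bar v(\pi_\beta(\bar v)\to\pi(\bar v))$.
- **Lim** From $[X]\pi_\beta(\bar w)\to\chi$ for all $\beta<\gamma$, infer $\mathrm{con}(X)\wedge[X]\pi(\bar w)\to\chi$.

For $\gamma=0$, Lim has no premises. Derivations are well-founded trees, and $\vdash_i$ denotes derivability in $\mathfrak R_i$.

### 5.2 Soundness

A fixed point in an uncountable state can need more than $\omega_1$ stages. To justify Lim we use a Löwenheim–Skolem property familiar from fixed-point logics [8].

**Lemma 3.** *Every state satisfies the same $\mathcal L_\mu$-sentences as some countable state. Over a finite signature, satisfiability is $\Sigma^1_2$.*

*Proof.* Fix a sufficiently large finite part of ZFC. Let $M$ be a transitive model of it that contains a state $S$. Finite relations and the cluster $C(S)$ are computed correctly in $M$. By induction on $\varphi$, so is $\|\varphi\|_\eta$ for every $\eta\in M$. In the fixed-point case, the stages $F^\beta$ with $\beta\in M$ are correct by the induction hypothesis, and $M$ contains an ordinal at which they become stationary.

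Given any state, apply reflection, take a countable elementary submodel containing the state, and collapse it. The image is a countable state which, by the first paragraph, satisfies the same sentences. Consequently a sentence is satisfiable iff some countable well-founded model of the chosen axioms regards it as satisfiable. This condition is $\Sigma^1_2$. ∎

**Theorem 1.** *Let $\Phi\cup\{\varphi\}$ be a set of $\mathcal L_\mu$-sentences and $i\le2$. If $\Phi\vdash_i\varphi$, then $\Phi\models\varphi$.*

*Proof.* Let $S$ be a countable state satisfying $\Phi$. We show by induction on derivations that every derived formula holds in $S$ under all assignments.

The classical, relation and modal axioms and the two finitary rules follow directly from the definitions. F1 and F2 say that $\mathrm{lfp}\,F$ is the least set $A$ with $F(A)\subseteq A$. Fin is sound because the value of $U$ is finite. For countable $\gamma$, F3 and Lim restate the definition of $F^\gamma$. For $\gamma=\omega_1$, the set $C(S)\times\mathrm{Val}(\bar v)$ is countable, so $\mathrm{lfp}\,F=\bigcup_{\beta<\omega_1}F(F^\beta)$, and the same argument applies.

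Lemma 3 transfers the conclusion to all states. ∎

## 6 Completeness

We first construct a model in which predicates are merely named sets. We then compare these sets with the true fixed points.

### 6.1 Henkin Structures

**Definition 3.** A *Henkin structure* $H=(S,\mathcal P,I)$ consists of the following.

- A structure $S$, whose primary part may be infinite.
- A family $\mathcal P$ of relations that contains $B_1$ and all finite relations. The update sets with components in $\mathcal P$ must be closed under $\oslash$. Let $C_H$ be the set of all $S+\Delta$ for consistent such $\Delta$.
- For each closed predicate $\pi$ with parameters $\bar v$, a set $I(\pi)\subseteq C_H\times\mathrm{Val}(\bar v)$.

Relation variables range over $\mathcal P$, and $\pi(\bar w)$ is evaluated by $I$. We write $|\varphi|$ for the resulting extension of a closed formula. $H$ *satisfies* a sentence if it holds at $S$, and we require that $H$ satisfies F1 and F2.

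We call $H$ *standard* if $\mathcal P$ contains only finite relations. Then $S$ is a state and $C_H=C(S)$, but $I$ may still be incorrect.

For a countable ordinal $\alpha$, let $\mathcal L^\alpha$ be $\mathcal L_\mu$ extended by the approximants of index less than $\alpha$. This language is countable.

**Lemma 4.** *Let $\Phi\cup\{\varphi\}$ be a set of $\mathcal L_\mu$-sentences with $\Phi\nvdash_i\varphi$. Then some Henkin structure $H$ satisfies $\Phi$ and $\neg\varphi$. If $i\ge1$, $H$ can be taken standard. If $i=2$, it can moreover be taken to be a Henkin structure for some $\mathcal L^\alpha$ in which*
$$I(\pi)=\bigcup_{\beta<\min(\gamma,\alpha)}|\pi_\beta(\bar v)|\tag{1}$$
*for every closed predicate $\pi=\mu^\gamma P\bar v.\psi$ of $\mathcal L^\alpha$, including those with $\gamma=\omega_1$.*

*Proof.* Call $\theta$ *admissible* if $\Phi\nvdash_i\neg\theta$. We construct admissible formulae $\theta_k\in\mathcal L^{\alpha_k}$, with countable ordinals $\alpha_0\le\alpha_1\le\cdots$. Start with $\theta_0=\neg\varphi$ and $\alpha_0=0$. Each step adds a conjunct in order to perform one of the following tasks.

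(a) For a formula $\chi$, add $\chi$ or $\neg\chi$. One of the two preserves admissibility.

(b) For a formula $\forall v\chi$, add either it or $\neg\chi[w/v]$ with $w$ fresh. If neither were admissible, generalisation on $w$ would refute $\theta_k$.

(c) If $i\ge1$: for a relation variable $U$, add $|U|\le n$ for some $n$. If no $n$ were admissible, Fin would refute $\theta_k$.

(d) If $i=2$: for a formula $\mathrm{con}(X)\wedge[X]\pi(\bar w)$ with $\pi=\mu^\gamma P\bar v.\psi$, add either its negation or $[X]\pi_\beta(\bar w)$ for some $\beta<\gamma$. If no $\beta$ is admissible, Lim shows that $\theta_k$ implies the negation, which is then admissible. When $\beta$ is chosen, take $\alpha_{k+1}>\beta$.

In all other steps put $\alpha_{k+1}=\alpha_k$. Each $\mathcal L^{\alpha_k}$ gives countably many tasks. By dovetailing, we perform every task of $\mathcal L^\alpha$, where $\alpha=\sup_k\alpha_k$.

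Let $\Gamma$ be the set of closed $\chi\in\mathcal L^\alpha$ such that $\Phi\vdash_i\theta_k\to\chi$ for some $k$. It contains $\Phi$, $\neg\varphi$ and the axioms. It is closed under modus ponens and contains exactly one of $\chi$ and $\neg\chi$. By (b), it contains $\forall v\chi$ iff it contains $\chi[w/v]$ for all $w$.

*The structure.* The elements of $S$ are the classes of individual variables modulo the equations in $\Gamma$, and $\zeta(x)$ is the class of $x$. The functions are read off from the atoms $f(\bar x)=y$ in $\Gamma$. Put
$$\zeta(U)=\{\zeta(\bar x):U(\bar x)\in\Gamma\},$$
and let $\mathcal P$ consist of these relations. The classical axioms make this well defined. By the usual induction, a formula without modal operators and predicates belongs to $\Gamma$ iff it holds at $(S,\zeta)$. By S1–S3, $\mathcal P$ therefore has the required properties. Define
$$I(\pi)=\{(S+\zeta(X),\zeta(\bar w)):\ \mathrm{con}(X)\wedge[X]\pi(\bar w)\in\Gamma\}.$$

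*The truth lemma.* We claim that, whenever $\mathrm{con}(X)\in\Gamma$,
$$[X]\chi\in\Gamma\iff(S+\zeta(X),\zeta)\in|\chi|.\tag{2}$$
We use induction on the length of $\chi$, for all $X$ at once, treating $\pi(\bar w)$ as an atom.

For first-order atoms, use M3. For $\pi(\bar w)$, the forward direction is the definition of $I$. Conversely, suppose that $(S+\zeta(X),\zeta(\bar w))$ entered $I(\pi)$ through $X'$ and $\bar w'$. Then $X'\approx X$ and $\bar w'=\bar w$ are true, so they belong to $\Gamma$. M6 and the equality axioms give $[X]\pi(\bar w)\in\Gamma$.

For $\neg$, $\wedge$ and $\forall$, use M4 and the fact that every object is the value of a variable.

Finally let $\chi=[Y]\chi'$. If $\zeta(Y)$ is inconsistent, both sides of (2) hold, the left by M1. Otherwise S3 provides $Z$ with $(Z=X\oslash Y)\in\Gamma$. Then $\mathrm{con}(Z)\in\Gamma$, and M5 reduces (2) to the induction hypothesis for $[Z]\chi'$.

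Taking $X$ empty and using M2, we see that $H=(S,\mathcal P,I)$ satisfies exactly the sentences in $\Gamma$. These include $\Phi$, $\neg\varphi$, F1 and F2. Tasks (c) make $H$ standard. In (1), the inclusion $\supseteq$ is F3, and $\subseteq$ follows from tasks (d) and (2). ∎

The system $\mathfrak R_0$ is sound for Henkin structures, by the same direct check as in Theorem 1. So the case $i=0$ shows that it is strongly complete for the Henkin semantics of all of $\mathcal L_\mu$.

### 6.2 Fixed Points

The next lemma explains why continuous fixed points need no infinitary rule of their own. Once relations are truly finite, the true fixed point is definable, and the induction axiom F2 applies to it.

**Lemma 5.** *Let $H$ be standard and let $\pi=\mu P\bar v.\psi$ be closed and continuous. Let $G(A)$ be the extension of $\psi$ when $P$ denotes $A$ and the $P$-free constituents of $\psi$ are evaluated in $H$. Then $I(\pi)=\mathrm{lfp}\,G$.*

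*Proof.* The variable $P$ occurs inside no other predicate, so $|\psi[\chi/P]|=G(|\chi|)$ for every closed $\chi(\bar v)$. Thus F1 gives $\mathrm{lfp}\,G\subseteq I(\pi)$. By F2, the converse follows once we find $\chi$ with $|\chi|=\mathrm{lfp}\,G$.

If $B_2$ is finite, so is $C(S)\times\mathrm{Val}(\bar v)$. A sufficiently long finite iteration of $\chi\mapsto\psi[\chi/P]$, starting from a false formula, then gives $\chi$.

Suppose that $B_2$ is infinite. By induction on Definition 2, every member of $G(A)$ lies in $G(A_0)$ for some finite $A_0\subseteq A$. For the two universal constructs this uses that $B_1$ is finite and that a rule without unbounded choice has finitely many update sets. It follows that $(S',\bar a)\in\mathrm{lfp}\,G$ iff there is a finite list $(\Delta_1,\bar a_1),\dots,(\Delta_m,\bar a_m)$ such that

- every $\Delta_i$ is finite and consistent;
- $(\emptyset,\bar a)$ is an entry;
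- for every $i$,
$$(S'+\Delta_i,\bar a_i)\in G\big(\{(S'+\Delta_j,\bar a_j):j<i\}\big).\tag{3}$$

Use $m$ elements of $B_2$, with a finite linear order $<$ on them, as indices. Code each component of the entries by a finite relation with an extra index column, representing individuals by singletons. A first-order formula $\mathrm{entry}(i,Z,\bar w)$ then says that $(Z,\bar w)$ is the entry with index $i$.

For each constituent $\theta$ of $\psi$ define $\theta^Z$ as follows, using fresh bound variables:
$$\begin{aligned}
\theta^Z&:\equiv[Z]\theta\qquad\text{if $\theta$ is $P$-free},\\
P(\bar w)^Z&:\equiv\exists jZ'\,(j<i\wedge\mathrm{entry}(j,Z',\bar w)\wedge Z\approx Z'),\\
([Y]\theta)^Z&:\equiv\mathrm{con}(Y)\to\exists Z'\,(Z'=Z\oslash Y\wedge\theta^{Z'}),\\
(\forall X(\mathrm{upd}(r,X)\to\theta))^Z&:\equiv\forall X([Z]\mathrm{upd}(r,X)\to\theta^Z).
\end{aligned}$$
The translation commutes with the remaining constructs. Suppose that $Z$ and the listed update sets are consistent. By induction, $\theta^Z$ holds at $S'$ iff $\theta$ holds at $S'+Z$ when $P$ denotes $\{(S'+\Delta_j,\bar a_j):j<i\}$.

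Hence consistency of the entries together with (3) is expressed by
$$\forall iZ\bar w\,\big(\mathrm{entry}(i,Z,\bar w)\to\mathrm{con}(Z)\wedge(\psi[\bar w/\bar v])^Z\big).$$
Let $\chi(\bar v)$ say that there are a finite linear order and coding relations which satisfy this formula and have $(\emptyset,\bar v)$ as an entry. Then $|\chi|=\mathrm{lfp}\,G$. ∎

Below, $\sigma$ is a substitution of closed predicates for the free predicate variables of a formula. We write $\|\varphi\|_\sigma$ for the true extension of $\varphi$ when each such variable $P$ denotes $I(\sigma P)$.

**Lemma 6.** *Let $H$ be standard. Then $\|\varphi\|_\sigma\subseteq|\varphi\sigma|$ for $\varphi\in\mathcal L^+$, and $|\varphi\sigma|\subseteq\|\varphi\|_\sigma$ for $\varphi\in\mathcal L^-$.*

*Proof.* We use simultaneous induction on $\varphi$, for all $\sigma$. For first-order atoms and atoms $P(\bar w)$ the two sets are equal. Negation exchanges the two claims. Conjunction, quantifiers and $[X]$ are the same monotone operations in both semantics, because $H$ is standard.

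It remains to treat $\pi(\bar w)$ with $\pi=\mu P\bar v.\psi$. Let $F$ be the true operator of $\psi$, with the other predicate variables interpreted through $\sigma$.

Suppose that $\pi(\bar w)\in\mathcal L^+$. Then $\psi\in\mathcal L^+$. Put $\sigma'=\sigma[P\mapsto\pi\sigma]$. The induction hypothesis and F1 give
$$F(I(\pi\sigma))=\|\psi\|_{\sigma'}\subseteq|\psi\sigma'|\subseteq I(\pi\sigma).$$
Hence $\mathrm{lfp}\,F\subseteq I(\pi\sigma)$.

Suppose that $\pi(\bar w)\in\mathcal L^-$. Since $\pi$ occurs positively in this formula, it is continuous, and so is $\pi\sigma$. Each $P$-free constituent $\theta$ of $\psi$ belongs to $\mathcal L^-$, so $|\theta\sigma|\subseteq\|\theta\|_\sigma$. The formulae $\mathrm{upd}(r,X)$ contain no predicates and have the same extension in both semantics. The operator $G$ of Lemma 5 for $\pi\sigma$ therefore satisfies $G(A)\subseteq F(A)$ for all $A$. Thus $I(\pi\sigma)=\mathrm{lfp}\,G\subseteq\mathrm{lfp}\,F$. ∎

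**Lemma 7.** *Let $H$ be a standard Henkin structure for $\mathcal L^\alpha$ that satisfies (1). Then $|\varphi\sigma|=\|\varphi\|_\sigma$ for every $\varphi\in\mathcal L_\mu$ and every $\sigma$ with values in $\mathcal L^\alpha$.*

*Proof.* We use induction on $\varphi$, for all $\sigma$. Again only $\pi=\mu P\bar v.\psi$ needs an argument. Let $F$ be as in the previous proof. The induction hypothesis for $\psi$ says that
$$|\psi\,\sigma[P\mapsto\rho]|=F(I(\rho))\tag{4}$$
for every closed predicate $\rho$ of $\mathcal L^\alpha$ of the type of $P$.

For $\gamma<\alpha$ put $\rho^\gamma=(\mu^\gamma P\bar v.\psi)\sigma$. By (1) and (4), $I(\rho^\gamma)=\bigcup_{\beta<\gamma}F(I(\rho^\beta))$. So $I(\rho^\gamma)=F^\gamma$ by induction on $\gamma$. Applying (1) and (4) to $\pi\sigma$ now gives $I(\pi\sigma)=F^\alpha\subseteq\mathrm{lfp}\,F$.

Conversely, F1 and (4) give $F(I(\pi\sigma))\subseteq I(\pi\sigma)$, so $\mathrm{lfp}\,F\subseteq I(\pi\sigma)$. ∎

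We can now prove the main result. Let $\mathrm{card}_n$ say that the primary part has exactly $n$ elements.

**Theorem 2.** *Let $\Phi$ be any set of $\mathcal L_\mu$-sentences and $\varphi$ an $\mathcal L_\mu$-sentence.*

1. *$\Phi\models\varphi$ iff $\Phi\vdash_2\varphi$.*
2. *If $\Phi\subseteq\mathcal L^-$ and $\varphi\in\mathcal L^+$, then $\Phi\models\varphi$ iff $\Phi\vdash_1\varphi$. In particular, this holds for all one-step sentences.*
3. *If $\varphi$ and all members of $\Phi$ are guarded, then $\Phi\models\varphi$ iff $\Phi\cup\{\mathrm{card}_n\}\vdash_0\varphi$ for every $n\ge1$.*

*Proof.* The implications from right to left follow from Theorem 1. For part 3, note that every state satisfies some $\mathrm{card}_n$.

For the converses, suppose that the derivation in question does not exist, for some $n$ in the case of part 3. Take $H=(S,\mathcal P,I)$ from Lemma 4. We show that $S$ is a state satisfying $\Phi$ and $\neg\varphi$ in the intended semantics.

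In part 1 this is Lemma 7. In part 2 it is Lemma 6, since $\Phi\cup\{\neg\varphi\}\subseteq\mathcal L^-$.

In part 3, $H$ satisfies $\mathrm{card}_n$, so all members of $C_H$ are states. By Lemma 1, $\mathrm{upd}(r,X)$ has its true meaning in $H$, even if $\mathcal P$ contains infinite relations. Hence a guarded quantifier ranges over the same finite update sets in both semantics. By induction, the two semantics agree on guarded formulae at all states of $C(S)$, under all assignments of finite relations. ∎

## 7 Lower Bounds

Consider the signature with static secondary symbols $0,1,+,\cdot$ and $g$, a bridge function $b$, and a dynamic secondary function $f$. The symbols $g$, $b$ and $f$ are unary.

**Theorem 3.** *Over this signature, validity is*

1. *$\Pi^0_2$-complete for guarded sentences;*
2. *$\Pi^1_1$-complete for the logic of [5], for $\mathcal L$ and for $\mathcal L^+$;*
3. *$\Pi^1_2$-complete for $\mathcal L_\mu$.*

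*The upper bounds hold over every finite signature.*

*Proof.* The first upper bound follows from Theorem 2(3). For the second, the theorems of $\mathfrak R_1$ form the least set satisfying an arithmetical closure condition. They are therefore $\Pi^1_1$, and Theorem 2(2) applies. The third is Lemma 3.

For hardness we use the normal forms for the arithmetical and analytical hierarchies [19]. Let $\mathrm{PA}^-$ be the finite conjunction of the axioms for non-negative parts of discretely ordered rings, stated for the secondary sort. Here $y\le z$ abbreviates $\exists y'(y+y'=z)$. Every model of $\mathrm{PA}^-$ has $\mathbb N$ as an initial segment and satisfies all true $\Sigma_1$ sentences [12].

(1) Let $\{e:\forall n\,\delta(e,n)\}$ be $\Pi^0_2$-complete, with $\delta$ a $\Sigma_1$ formula. Consider the first-order sentence
$$\mathrm{PA}^-\wedge\forall xy\,\big(y\le b(x)\to\exists x'\,b(x')=y\big)\ \to\ \forall x\,\delta(\underline e,b(x)).$$
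Under its hypothesis, every $b(x)$ has finitely many predecessors and is thus a standard number. So the sentence is valid if $\forall n\,\delta(e,n)$ is true. If $\delta(e,n)$ is false, we obtain a countermodel by taking $B_2=\mathbb N$ and letting $b$ have range $\{0,\dots,n\}$.

(2) The sentence
$$\mathrm{std}:\equiv\mathrm{PA}^-\wedge\forall y\exists X\forall z\,(z\le y\to X_f(z,z))$$
belongs to the logic of [5]. It holds exactly when the secondary arithmetic is isomorphic to $\mathbb N$. Let $\{e:\forall g\,\theta(e,g)\}$ be $\Pi^1_1$-complete, with $\theta$ arithmetical and $g$ ranging over $\mathbb N^{\mathbb N}$. Then $e$ belongs to this set iff $\mathrm{std}\to\theta(\underline e,g)$ is valid.

(3) There are non-empty trees $\mathcal T_{e,g}\subseteq\mathbb N^{<\omega}$, uniformly recursive in $g$, such that
$$\{e:\text{for every }g,\ \mathcal T_{e,g}\text{ has an infinite branch}\}$$
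is $\Pi^1_2$-complete. Code sequences by numbers, with $0$ coding the empty sequence. Let $r_e$ be the rule

> **choose** $y$ **with** "$y$ is a child of $f(0)$ in $\mathcal T_{e,g}$" **do** $f(0):=y$.

Its guard is first-order definable in $(\mathbb N,+,\cdot,g)$. Then $e$ belongs to the displayed set iff
$$\mathrm{std}\wedge f(0)=0\to\neg\mathrm{term}(r_e)$$
is valid. ∎

Each increase in the strength of the proof method is therefore necessary.

- An effective finitary system has a $\Sigma^0_1$ set of theorems. If sound, it misses some valid guarded sentence.
- One finite derivation for each $n$ in an effective system gives a $\Pi^0_2$ set. So Theorem 2(3) does not extend to the logic of [5].
- A system whose derivations are coded by reals, and recognised by a $\Pi^1_1$ condition, has a $\Sigma^1_2$ set of theorems. No such system is sound and complete for $\mathcal L_\mu$. This covers all effectively given systems of ω-rules.

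The last reduction uses a single negative occurrence of $\mathrm{term}(r)$. So Theorem 2(2) fails as soon as one non-continuous fixed point of the opposite polarity is allowed.

## 8 States Without Finiteness Conditions

In this section we return to the setting of [21]. States are countable one-sorted structures over a finite signature $\Upsilon$. Both **forall** and **choose** range over the whole domain. Update sets may be infinite, and relation variables range over all relations.

Fix a closed rule $r$ and a recursively enumerable first-order $\Upsilon$-theory $T$. Let $\mathcal L(r)$ consist of the guarded sentences that mention no rule other than $r$ and apply modal operators only to first-order formulae. They may use additional sorts and static function and relation symbols, from a countable supply. Validity and consequence refer to the countable models of $T$.

Call a rule *flat* if it has the form **choose** $\bar z$ **with** $\varphi$ **do** $d$, where $d$ contains no choice.

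**Theorem 4.** *The following are equivalent.*

(a) *The valid sentences of $\mathcal L(r)$ are recursively enumerable.*

(b) *In $\mathcal L(r)$, every consequence of a set of sentences follows from a finite subset.*

(c) *Some flat $\Upsilon$-rule yields the same update sets as $r$ in every countable model of $T$.*

*In this case $\mathcal L(r)$ has an effective, finitary, sound and strongly complete proof system.*

*Proof.* Assume (c). By induction on $d$, as in [21], the unique update set of $d$ is defined by first-order formulae $\theta_f(\bar x,y,\bar z)$. Write $\theta(\bar z)$ for this update set. We translate $\mathcal L(r)$ into first-order logic as follows.

- Eliminate modal operators by means of $\mathrm{con}$ and $\mathrm{new}_f$.
- Replace each $\mathrm{upd}(r,X)$ that is not the guard of a quantifier by $\exists\bar z(\varphi\wedge X=\theta(\bar z))$.
- Replace $\forall X(\mathrm{upd}(r,X)\to\psi)$ by $\forall\bar z(\varphi\to\psi[\theta(\bar z)/X])$, with fresh $\bar z$.

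This translation is effective and preserves truth in countable models of $T$. Add $T$, and the equivalences between sentences and their translations, to a first-order calculus. By the completeness and Löwenheim–Skolem theorems, the result is sound and strongly complete. This also gives (a) and (b).

Now assume (a) or (b). We prove (c) in three steps.

*Step 1. If $\psi$ is first-order in $X$ and in any additional symbols, then $\varepsilon:\equiv\exists X(\mathrm{upd}(r,X)\wedge\psi)$ is equivalent to a first-order formula on the countable models of $T$.*

We follow Lindström [15]. Treat free variables as constants, and functions as their graphs.

The sentence $\varepsilon$ is equivalent to an existential second-order sentence. Indeed, in the clauses for $\mathrm{upd}$ the formulae for subrules occur only positively. The operator $[Y]$ can be eliminated through $\mathrm{new}_f$. An existential relation quantifier can be moved in front of $\forall x$ by adding a column.

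Suppose that $\varepsilon$ has no first-order equivalent. Up to equivalence, there are only finitely many sentences of quantifier rank at most $n$ in its signature. So for each $n$ there are countable models $A_n\models\varepsilon$ and $A'_n\models\neg\varepsilon$ of $T$ that agree on these sentences. By Fraïssé's theorem there are non-empty sets $J_0,\dots,J_n$ of finite partial isomorphisms between them, such that every member of $J_{k+1}$ extends to a member of $J_k$ covering any given element of either structure.

Using new sorts, write a first-order sentence $\mathrm{bf}$ describing

- a second structure, with witnesses for the second-order quantifiers of $\varepsilon$;
- a linear order $L$ with endpoints, in which every element but the first has an immediate predecessor;
- a family $(J_l)_{l\in L}$ as above, between the given structure and the second one.

Each $A'_n$ expands to a countable model of $T$ and $\neg\varepsilon\wedge\mathrm{bf}$ with $|L|=n+1$. On the other hand, $L$ is finite in every such countable model. Otherwise the iterated predecessors of its last element would form an infinite sequence. The union of the corresponding sets $J_l$ would be a back-and-forth system. The two countable structures would then be isomorphic, although they disagree on $\varepsilon$.

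Adding the sentences $|L|\ge n$ now refutes (b). Moreover, let $\chi$ be a first-order sentence about the sort $L$ in new symbols. It is true in all finite structures iff $\neg\varepsilon\wedge\mathrm{bf}\to\chi$ is valid. By Trakhtenbrot's theorem, finite validity is not recursively enumerable, so (a) fails as well. This contradiction proves Step 1.

*Step 2. In every countable model $M$ of $T$, the rule $r$ has only countably many update sets.*

Suppose not. Then $M$ is infinite. Enumerate the possible updates, so that update sets become points of $2^{\mathbb N}$. Those yielded by $r$ form an uncountable analytic set. By the perfect set theorem, it contains all branches of some perfect tree.

Expand $M$ to a structure $M'$ by a sort $(\mathbb N,+,\cdot)$, a bijection from $\mathbb N$ to $M$, the enumeration of updates, and the tree. A branch $X$ determines the set of those $k$ for which it turns right at its $k$-th splitting node. This set is first-order definable from $X$ in $M'$, and every subset of $\mathbb N$ arises in this way. Hence $\exists X(\mathrm{upd}(r,X)\wedge\cdot)$ simulates an existential quantifier over subsets of $\mathbb N$.

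One such quantifier defines first-order truth in $M'$: a sentence is true iff it belongs to some set satisfying Tarski's truth clauses. By Step 1, truth in $M'$ is first-order definable in $M'$. This contradicts Tarski's undefinability theorem.

*Step 3. The update sets are uniformly definable from parameters.*

By Step 1 there is a first-order sentence $\upsilon(\bar R)$ which says, in countable models of $T$, that the new relations $\bar R$ form an update set of $r$. We claim that in every countable model of $T\cup\{\upsilon\}$, each component $R$ of $\bar R$ is definable with parameters in the $\Upsilon$-reduct. The argument is in the style of [14, 18].

Suppose that $R$ is not so definable. Pass to a countable recursively saturated elementary extension $(N,\bar R)$, in which $R$ is still not definable. Such extensions exist, and in a countable recursively saturated structure, tuples of the same type are conjugate under an automorphism [2]. The latter applies to the reduct $N$.

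For each finite tuple $\bar a$, consider the recursive set of formulae
$$\{R(\bar x),\neg R(\bar y)\}\cup\{\chi(\bar x,\bar a)\leftrightarrow\chi(\bar y,\bar a):\chi\text{ a first-order $\Upsilon$-formula}\}.$$
It is finitely satisfiable, since otherwise $R$ would be a Boolean combination of sets definable over $\bar a$. Hence it is realised, and some automorphism of $N$ fixes $\bar a$ and moves $R$.

The stabiliser of $R$ is thus a closed subgroup of the Polish group $\mathrm{Aut}(N)$ with empty interior. By the Baire category theorem it has uncountable index. Automorphic images of update sets of $r$ are again update sets of $r$. This contradicts Step 2 and proves the claim.

By the Löwenheim–Skolem and compactness theorems for first-order logic, finitely many tuples of formulae suffice to define $\bar R$ with parameters in all models of $T\cup\{\upsilon\}$. Merge them into one tuple $\theta_f(\bar x,y,\bar z)$, using equalities between extra parameters to select among them. The one-element structure is unique up to isomorphism and has at most one update set, so it can be treated as a separate case in $\theta_f$.

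Let $d$ be the parallel composition, over $f\in\mathcal F_{dyn}$, of the rules

> **forall** $\bar x,y$ **with** $\theta_f(\bar x,y,\bar z)$ **do** $f(\bar x):=y$.

Then **choose** $\bar z$ **with** $\upsilon(\theta(\bar z))$ **do** $d$ is flat and yields exactly the update sets of $r$. ∎

## 9 Conclusion

Over metafinite states, the fixed-point logic of non-deterministic parallel ASMs has a sound and strongly complete infinitary proof system. Infinitary reasoning is needed already for single steps. The ω-rule that handles single steps also handles recursion and, as conclusions, termination and linear-time properties of all runs. Claiming the existence of an infinite run under unbounded choice is strictly harder, and the rule over countable ordinals covers this case too. Over countable states without finiteness conditions, finite derivations suffice for $\mathcal L(r)$ exactly when $r$ is equivalent to a flat rule.

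We have not treated quantifiers whose scope contains temporal operators of a fixed run. The proof of Theorem 4 also depends on countability, and we leave open the corresponding classification for states of arbitrary cardinality.
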